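# Joint Power Control and Remote Estimation over Markov Fading Channels Is NP-Hard for Generic Fixed Plants with Two Unstable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports the state of a linear Gaussian process over a Markov fading channel. Its transmission power and the remote estimator are designed together to minimize a long-run average of power and squared error. For a scalar process, linear prediction from the last received packet is known to be optimal. We ask what replaces this rule for a general system matrix. Fix a generic matrix with at least two unstable eigenvalues, a positive definite noise covariance, and a packet reception curve satisfying mild regularity conditions. We prove that linear prediction is strictly suboptimal on some finite-state channel with four power levels. If the plant is rational and the curve is efficiently computable, then approximating the optimal cost to inverse-polynomial accuracy is NP-hard, with only the channel, the power levels and the power price as input. So is evaluating a stationary estimator that is optimal to this accuracy. The results also cover the double integrator. The channels are constructed for the proof, and the cost gaps are small.

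## 1 Introduction

When a sensor adapts its transmission power to the state it observes, a missing packet carries information about that state. The best estimator then depends on the power controller, and conversely. Structural theorems break this circle by identifying the optimal estimator in advance, which leaves an ordinary Markov decision process for the sensor. Ren, Wu, Johansson, Shi and Shi [1] gave such a theorem for scalar plants over Markov fading channels. They left open the structure of the optimal pair for a general system matrix. That question is the subject of this paper.

### 1.1 Related Work

The known structural results rest largely on majorization, as used by Hajek, Mitzel and Yang [2]. Lipsa and Martins [3] proved that a symmetric threshold rule and linear prediction, called the Kalman-like estimator, are jointly optimal for a scalar plant. Nayyar et al. [4] treated scaled orthogonal dynamics with isotropic Gaussian noise. Power control over Markov channels was studied for scalar plants in [1, 5]. Recent work addresses autoregressive processes over time-correlated fading [6] and scalar regulation with intermittent feedback [7].

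For vector plants, Gatsis, Ribeiro and Pappas [8] obtained a separated design by restricting the information structure. Soleymani et al. [9, 10] state global optimality of symmetric scheduling with a linear estimator for multidimensional Gauss–Markov processes. Their models, with on-off scheduling and delay, differ from that of [1]. We show that the corresponding statement is false in the model of [1].

The use of computational hardness to exclude a usable solution of a team problem goes back to Papadimitriou and Tsitsiklis [11]. They proved NP-completeness of a discrete Witsenhausen problem, and Olshevsky [12] proved inapproximability. In those results the source and noise distributions are part of the input and encode the combinatorial instance. Here the source is one fixed Gaussian process, which may have order two. Our last combinatorial step rewards concentrated assignments through a concave function of the loads, as in minimum-entropy set cover [13].

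### 1.2 Contributions

We identify a condition on the system matrix, Assumption 1. It holds for almost every matrix with at least two eigenvalues outside the unit circle, and for the double integrator. For every such plant with nondegenerate Gaussian noise, and every reception curve satisfying Assumption 2, we prove the following.

1. Instances of an NP-complete exact cover problem can be encoded in a fading channel with four power levels. Every sufficiently near-optimal stationary estimator then displays an exact cover, if one exists (Theorem 1).
2. On some such channel, the Kalman-like estimator is strictly suboptimal (Theorem 2).
3. Suppose the plant is rational and the curve is computable in polynomial time. Unless P = NP, neither the optimal cost nor a near-optimal stationary estimator can be computed in time polynomial in the input size and the inverse accuracy (Theorem 3).

For these plants, the third result excludes every efficiently computable description of an optimal stationary estimator, unless P = NP. The channels are specially constructed, and the gaps are inverse polynomials of large degree. We do not claim that the Kalman-like estimator performs poorly in practice, or that constant-factor approximation is hard.

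### 1.3 Paper Organization

Sections 2 and 3 give the model and the problem. Section 4 states and proves the encoding theorem, and Section 5 derives its structural consequences. Section 6 concludes. Two algebraic facts are proved in the appendices.

### Notation

The Euclidean norm is $\|\cdot\|$, and $\lambda_{\max}(A)$ is an eigenvalue of largest modulus. We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. The relation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The first coordinate vector is $\mathbf e$.

## 2 System Model

We use the model of [1] with Gaussian noise.

### 2.1 State Process

The process is
$$x_{k+1}=Ax_k+w_k,\qquad x_0=0,$$
where $x_k\in\mathbb R^n$ and the $w_k$ are independent with law $\mathcal N(0,W)$, $W\succ0$. Let $\mathcal X$ be the real invariant subspace belonging to the eigenvalues of modulus at least one, and let $d=\dim\mathcal X$. Define the quadratic forms $G_k(y)=\|A^ky\|^2$ on $\mathcal X$.

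**Assumption 1 (Plant).**

(i) $d\ge2$.

(ii) The eigenvalues of $A|_{\mathcal X}$ either all have modulus greater than one or all equal one.

(iii) The forms $G_0,G_1,\dots$ span all quadratic forms on $\mathcal X$.

Condition (iii) is a rank test on the first $d(d+1)/2$ forms. The next proposition is proved in Appendix A.

**Proposition 1.** *Among matrices with at least two eigenvalues outside the unit circle, Assumption 1 holds outside the zero set of a nonzero polynomial. If $n=d=2$, condition (iii) holds if and only if $AA^\top\ne A^\top A$ and $\operatorname{Tr}A\neq0$.*

In particular, $A=\begin{pmatrix}a&b\\0&a\end{pmatrix}$ qualifies for all $a\ge1$ and $b\ne0$.

### 2.2 Wireless Communication Model

The gains $h_k$ form a Markov chain on a finite set $\mathbb H\subset(0,\infty)$, independent of the process, with transition probabilities $\pi(\cdot|\cdot)$. Both ends know $h_k$ before transmission. The sensor sends $x_k$ with power $u_k$ from a finite set $\mathcal U\subset[0,\infty)$ containing zero.

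Given the past, $x_k$, $h_k$ and $u_k$, the packet arrives ($\gamma_k=1$) with probability $Q(u_kh_k)$. Otherwise $\gamma_k=0$. The sensor learns $\gamma_k$ through feedback, and $\gamma_0=1$.

**Assumption 2 (Reception curve).** The function $Q:[0,\infty)\to[0,1]$ is nondecreasing and $Q(0)=0$. For some $C_Q>0$ and $\vartheta\in(0,1]$,
$$|Q(z)-Q(z')|\le C_Q|z-z'|^{\vartheta},\qquad 1-Q(z)\le C_Qz^{-\vartheta}.$$

Examples are $1-e^{-z}$, $e^{-1/z}$ and $z/(1+z)$.

### 2.3 Transmission Power Controller and Remote Estimator

A controller $\mathbf f$ and an estimator $\mathbf g$ are sequences of Borel maps
$$u_k=f_k(x_{0:k},h_{0:k},\gamma_{0:k-1}),\qquad \tilde x_k=g_k\big(h_{0:k},\gamma_{0:k},(\gamma_jx_j)_{j\le k}\big).$$
Let $\tau$ be the time of the last reception before $k$. An estimator is *stationary* if $\tilde x_k=x_k$ when $\gamma_k=1$, and otherwise
$$\tilde x_k=A^{k-\tau}x_\tau+c(h_\tau,\dots,h_k)$$
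for some function $c$. We call the values of $c$ *offsets*. The *Kalman-like estimator* has $c=0$.

**Remark 1.** The conditional mean under a deterministic stationary belief-state policy of [1] is stationary in this sense. The belief restarts at each reception, and until the next one it is determined by the gains.

## 3 Problem Definition

For a power price $\alpha>0$, let
$$J(\mathbf f,\mathbf g)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\big[\|x_k-\tilde x_k\|^2+\alpha u_k\big],\qquad J^*=\inf_{\mathbf f,\mathbf g}J(\mathbf f,\mathbf g).$$
A *link* is a tuple $(\mathbb H,\pi,\mathcal U,\alpha)$ of rational data. It is *admissible* if the chain is irreducible and aperiodic and the stability condition of [1] holds:
$$Q(\max\mathcal U\cdot\min\mathbb H)>1-|\lambda_{\max}(A)|^{-2}.$$
The initial gain is arbitrary.

**Problem 1.** Fix $(A,W,Q)$. Given an admissible link and $\varepsilon>0$, approximate $J^*$ with relative error $\varepsilon$, or evaluate the offsets of a stationary estimator $\mathbf g$ with $\inf_{\mathbf f}J(\mathbf f,\mathbf g)\le(1+\varepsilon)J^*$.

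A *cover instance of size $m$* consists of three-element sets $S_1,\dots,S_m\subset\{1,\dots,m\}$, with each element in exactly three of them. An *exact cover* is a subfamily that partitions $\{1,\dots,m\}$. Deciding whether one exists is NP-complete [14].

## 4 Near-Optimal Policies: Encoding Exact Cover

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are constants $m_0,C_0$, depending only on $(A,W,Q)$, with the following property. For each cover instance of size $m\ge m_0$, there are an admissible link with four power levels and at most $m^{C_0}$ gains, and numbers $0<J_0\le m^{C_0}$ and $\Delta\ge m^{-C_0}$, such that:*

*(i) If an exact cover exists, some pair with a stationary estimator has $J\le J_0$.*

*(ii) If some pair has $J\le J_0+\Delta$, an exact cover exists.*

*(iii) If the estimator of such a pair is stationary, it is not the Kalman-like estimator. An exact cover can be read from its offsets, known to within $m^{-C_0}$, at no more than $m^{C_0}$ gain sequences of length at most $m^{C_0}$.*

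*If $A,W$ are rational and $Q$ is computable in polynomial time, then the link, the read-out, and approximations of $J_0$ and $\Delta$ to within $\Delta/10$ are computable in time polynomial in $m$.*

The mechanism is as follows. During a long fade, the innovation spreads almost uniformly over a region much larger than the noise. At a later reliable channel state, the sensor stays silent on a ball whose center the estimator chooses. Earlier unreliable transmissions have thinned the distribution outside certain nonconvex sets, so the ball is best placed inside those sets.

We design one such set for each element $i$. It admits only centers that represent a triple containing $i$. A further transmission, common to all elements, favors equal centers.

The proof has four steps.

- **S1** (*Construction*) Build a tree of channel states for a noise-free problem.
- **S2** (*Geometry*) Show that its near-optimal offsets encode exact covers.
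- **S3** (*Noise*) Restore the Gaussian noise.
- **S4** (*Average cost*) Place the tree in an admissible link.

Throughout, $m$ is large and
$$p=m^{-3},\qquad t=m^{-10},\qquad \delta=m^{-C_1},\qquad \nu=\delta^{2d+8},\qquad M=\nu^{-C_2},$$
where $C_1,C_2$ are sufficiently large integers. The letter $C$ and all implied constants depend only on $(A,W,Q)$, and not on $C_1,C_2$. The symbol $o(\cdot)$ refers to $m\to\infty$.

### 4.1 Construction Step S1

Consider a finite rooted tree. A node $v$ has a depth $k(v)$, a reception probability $q_v$, and transition probabilities $\pi(v'|v)$ to its children, with sum at most one. It is *blocked* if $q_v=0$. Otherwise it is *active*, with *threshold* $\lambda_v=1/q_v$.

Given offsets $c_v\in\mathbb R^n$, define for $y\in\mathcal X$
$$D_v(y)=\|A^{k(v)}y-c_v\|^2+\sum_{v'}\pi(v'|v)V_{v'}(y),\qquad V_v=\min\{D_v,\;1+(1-q_v)D_v\}.\tag{1}$$
This is the sensor's dynamic program when there is no noise and a transmission costs one. At an active node,
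$$V_v=D_v-q_v(D_v-\lambda_v)^+=1+(1-q_v)D_v-q_v(\lambda_v-D_v)^+.\tag{2}$$

Let $\sigma_v$ be the probability of reaching $v$ without an earlier reception when the sensor always transmits. Then $\sum_v\sigma_vq_v\le1$. Step S3 will show that the estimator seeks to maximize
$$B(c)=\sum_{v\text{ active}}\sigma_vq_v\int_{\mathcal X}(\lambda_v-D_v(y))^+\,dy.\tag{3}$$

A *tail* of a node is a path of blocked nodes attached to it. With zero offsets, the tails add a quadratic form to $D_v$. We say that $v$ *carries* the form $X$ if this contribution plus $G_{k(v)}$ equals $X$. The next lemma is proved in Appendix B.

**Lemma 1.** *There are linear coordinates $y=(y_1,\dots,y_d)$ on $\mathcal X$, with $|y|^2=\sum y_j^2$, and a constant $\kappa\in(0,1/2]$ with the following property. A node of depth at most two can be made to carry any form that differs from $|y|^2$ or from $2|y|^2$ by at most $3\kappa|y|^2$. This takes $O(1)$ tails of length $O(1)$, whose probabilities are $\gtrsim1$ and sum to at most $1/2$.*

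Integrals over $\mathcal X$ are taken in these coordinates. Put
$$y'=(y_1,\dots,y_{d-1}),\qquad r=|y|^2-1,\qquad \ell=y_1y_d+\frac r{2\kappa}.$$
Encode the instance by $K_i=\{\pm2j:i\in S_j\}$, and let $K=\{\pm2,\pm4,\dots,\pm2m\}$. Each $s\in K$ lies in exactly three of the $K_i$. Define
$$\omega_i(z)=\max_{s\in K_i}(2sz-s^2)\quad(1\le i\le m),\qquad \omega_0(z)=\tfrac14+\max_{s\in\mathbb Z+\frac12,\ |s|<2m+1}(2sz-s^2).$$
These functions are even, convex, piecewise linear and $5m$-Lipschitz, with $|\omega_i(0)|\le4m^2$. Their breakpoints are integers in $[-2m,2m]$, and the slope of $\omega_0$ jumps by 2 at every such integer.

The tree will realize the functions
$$\begin{aligned}\psi_0&=r-\kappa|y'|^2-(1-\kappa)\delta^2\omega_0(\ell/\delta)+t\delta^2,\\ \psi_i&=r-\delta^2\omega_i(\ell/\delta)-m^4\delta(|y'|^2+\delta^2),\qquad1\le i\le m.\end{aligned}\tag{4}$$
It has four kinds of active nodes. In describing them we set all offsets to zero, except at the probes and their tails.

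*Kinks.* Let $\omega$ be convex and piecewise linear, with Lipschitz constant $O(m)$ and $\omega(0)=O(m^2)$. Suppose its breakpoints $j$ are integers in $[-2m,2m]$, with slope jumps $[\omega']_j\ge1/2$. To *attach $\omega$* to a node, give that node one child for each breakpoint $j$. The child carries
$$2|y|^2+4\kappa y_1y_d=2+4\kappa\ell,$$
has threshold $\lambda=2+4\kappa\delta j$, and has transition probability $\delta[\omega']_j\lambda/(2\kappa)$.

By (2), its value is $2+4\kappa\ell-(4\kappa/\lambda)(\ell-\delta j)^+$. These children therefore have total probability $O(m\delta)$, and their contribution to the parent's $D_v$ is
$$-2\delta^2\omega(\ell/\delta)+(\text{quadratic form})+(\text{constant}),\tag{5}$$
where the last two terms have coefficients $O(m\delta)$.

*Probes.* Probe $i$, for $1\le i\le m$, has depth two and reception probability one, and carries $|y|^2$. For arbitrary offsets on the probe and its tails, its $D_v$ equals $|y-a_i|^2$ plus a nonnegative constant. The *center* $a_i=a_i(c)\in\mathcal X$ is a fixed linear function of these offsets.

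The constant is zero when these offsets are $c_v=A^{k(v)}a_i$. We assume this for now. The probe's value is then $1-b_i$, where
$$b_i=(1-|y-a_i|^2)^+.$$

*Lists.* List $i$ has depth one. Its children are probe $i$, with probability $1/4$, the kinks of $\omega_i$, and its tails. By (5), we can choose its carried form, $2|y|^2+O(m^4\delta)|y|^2$, and its threshold, $\lambda_i=9/4+O(m\delta)$, so that
$$D_i=\lambda_i+2\psi_i-b_i/4.$$
Thus $q_i=4/9+O(m\delta)$. By (2),
$$V_i=\lambda_i+2(1-q_i)\psi_i-Y_i,\qquad Y_i=(1-q_i)b_i/4+q_i(b_i/4-2\psi_i)^+.\tag{6}$$

*Hub.* The root, indexed by 0, has each list as a child with probability $p$. Attach to it the function
$$(1-\kappa)\omega_0-p\sum_i(1-q_i)\omega_i,$$
whose slope jumps are at least $1-8m^2p\ge1/2$. The sum cancels the terms $\omega_i$ that enter through $2(1-q_i)\psi_i$ in (6).

We can therefore choose the hub's carried form, $2|y|^2-2\kappa|y'|^2+O(m^{-2})|y|^2$, and its threshold, $\lambda_0=2+O(m^{-2})$, so that
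$$D_0=\lambda_0+2\psi_0-Y,\qquad Y=p\sum_iY_i.\tag{7}$$

Lemma 1 supplies all these forms, and the outgoing probabilities at each node sum to at most one. The tree has $O(m)$ nodes and depth $O(1)$. Outside the probes and their tails, $\sigma_v(1-q_v)\gtrsim p\delta$.

Define the losses
$$L_i=\int\min\{2\psi_i^+,b_i/4\},\qquad L_0=\int\min\{2\psi_0^+,Y\},\qquad \Lambda(a)=q_0L_0+p\sum_{i=1}^mq_iL_i.$$

**Lemma 2.** *There is a number $B_0=O(1)$ such that $B(c)\le B_0-\Lambda(a(c))$ whenever $c$ vanishes outside the probes and their tails. Equality holds if, for each $i$, $c_v=A^{k(v)}a_i$ on probe $i$ and its tails.*

*Proof.* Consider first the equality case. The kink terms of (3) do not depend on $a$. By (6) and (7), the integrands of the other terms sum to
$$q_0(Y-2\psi_0)^++(1-q_0)Y.\tag{8}$$
Apply the identity $(b-\psi)^+=\psi^-+b-\min\{\psi^+,b\}$, valid for $b\ge0$, here and in (6). The integral of (8) becomes
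$$2q_0\int\psi_0^-+p\sum_i\int\big(b_i/4+2q_i\psi_i^-\big)-\Lambda(a).$$
Since $\int b_i$ does not depend on $a_i$, this proves the equality. Other offsets with the same centers replace each $b_i$ by a smaller function, and (8) is nondecreasing in each $b_i$. ∎

### 4.2 Geometry Step S2

For $\xi\in\mathbb R^{d-1}$ let $\chi(\xi)=t-\kappa|\xi|^2-(1-\kappa)|\xi_1|$. Scaling $\xi_1$ by $t$ and the other coordinates by $\sqrt t$ gives
$$\int\chi^+\asymp t^{1+d/2},\qquad \mathcal I:=\int(\chi^+)^2\asymp t^{2+d/2}.\tag{9}$$
Put $\theta(\mu)=p(4/3+\mu/8)$ and $\Phi(\mu)=\theta(\mu)/(1+\theta(\mu))$, and define
$$\Lambda_0=q_0\delta^{d+3}\mathcal I\Big(2m\Phi(0)+\frac m3\big(\Phi(3)-\Phi(0)\big)\Big),\qquad \eta=\frac{q_0\delta^{d+3}\mathcal Ip^2}{40}.$$
We take $C_1$ so large that all errors $O(m^C\delta)$ below are $o(\mathcal Ip^2)$.

**Lemma 3.**

*(i) If an exact cover exists, there are centers with $|a_i|\le1$ and $\Lambda(a)\le\Lambda_0+o(\eta)$.*

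*(ii) If $\Lambda(a)\le\Lambda_0+\eta/2$, there are $s_i\in K_i$ with $|a_i/\delta-s_i\mathbf e|=o(1)$, and the triples $S_{|s_i|/2}$ form an exact cover.*

*Proof.* **Local coordinates.** Since $|\ell|\lesssim1+|y|^2$, we have
$$|\psi_i-r|\lesssim m^4\delta(1+|y|^2)\qquad(i\ge1).\tag{10}$$
Also, $|1-|y_d||\le|1-y_d^2|\le|r|+|y'|^2$. Hence $\big||\ell|-|y_1|\big|\lesssim|r|+|y'|^2$ when $|y|\le2$. As the $\omega_i$ are even,
$$\delta^2|\omega_i(\ell/\delta)-\omega_i(y_1/\delta)|\lesssim m\delta(|r|+|y'|^2)\qquad(|y|\le2,\ i\ge0).\tag{11}$$

Write $y'=\delta\xi$ and $r=\delta^2\rho$. The box $|\xi|\le m^6$, $|\rho|\le m^{13}$ parametrizes two *caps*, one for each sign of $y_d$. On each cap,
$$dy=\tfrac12\delta^{d+1}\big(1+O(m^C\delta^2)\big)\,d\xi\,d\rho.$$
By (11), $\psi_i=\delta^2(\hat\psi_i+O(m^C\delta))$ on the caps, where
$$\hat\psi_0=\rho-\kappa|\xi|^2-(1-\kappa)\omega_0(\xi_1)+t,\qquad \hat\psi_i=\rho-\omega_i(\xi_1).$$

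For $s\in K$ let $\beta_s=2s\xi_1-s^2-\rho$. Then $-\hat\psi_i=\max_{s\in K_i}\beta_s$, and $b_i=\delta^2\beta_s^+$ when $a_i=\delta s\mathbf e$.

Using the half-integers $s\pm\frac12$ in the definition of $\omega_0$ gives $\omega_0(z)\ge2sz-s^2+|z-s|$, with equality for $|z-s|\le1$. Consequently,
$$\hat\psi_0+\beta_s\le\chi(\xi-s\mathbf e),\qquad\text{with equality if }|\xi_1-s|\le1.$$

Let $Z_s=\{\hat\psi_0>0,\ \beta_s>0\}$. On this set we have $|\xi_1-s|\le2t$, $|\xi-s\mathbf e|\le1$ and $\beta_s\le t$. It follows that
$$\beta_{s'}=\beta_s+(\xi_1-s)^2-(\xi_1-s')^2<0\quad\text{on }Z_s$$
for every other $s'\in K$. In particular, the sets $Z_s$ are disjoint. The fiber of $Z_s$ over $\xi$ is an interval of length $\chi(\xi-s\mathbf e)^+$. Integrating first in $\rho$ gives
$$\int_{Z_s}2\min\{\hat\psi_0,\theta(\mu)\beta_s\}\,d\xi\,d\rho=\mathcal I\,\Phi(\mu).\tag{12}$$

**Proof of (i).** Set $s_i=2j$, where $S_j$ is the member of the cover containing $i$, and take $a_i=\delta s_i\mathbf e$. The *loads* $\mu_s=\#\{i:s_i=s\}$ belong to $\{0,3\}$.

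On the ball $|y-a_i|\le1$ we have $r=2\delta s_iy_1-\delta^2s_i^2-b_i$. Hence $r\le\delta^2\omega_i(y_1/\delta)-b_i$ and $|r|\le b_i+|y'|^2+8m^2\delta^2$. By (11), on this ball
$$\psi_i\le-b_i+Cm\delta(b_i+|y'|^2+m^2\delta^2)-m^4\delta(|y'|^2+\delta^2)\le0.$$
Thus $L_i=0$ and $Y_i=b_i/4+2q_i\psi_i^-$.

The integrand of $L_0$ now vanishes unless $\psi_0>0$ and $\psi_i\le0$ for some $i\ge1$. At such a point, $|y|\le2$ by (10). With $\Xi=m\delta(|y'|+|r|)+m^2\delta^2$, definition (4) gives
$$\kappa|y'|^2-C\Xi\le r\le C\Xi+m^4\delta|y'|^2.$$
Therefore $|r|+|y'|^2\lesssim\Xi$, which forces $|y'|\lesssim m\delta$ and $|r|\lesssim m^2\delta^2$. So the integrand is supported in the caps.

On the caps, up to an error $O(m^C\delta)$, the integrand divided by $\delta^2$ is
$$\min\Big\{2\hat\psi_0^+,\ p\sum_i\Big(\tfrac14\beta_{s_i}^++\tfrac89\max_{s\in K_i}\beta_s^+\Big)\Big\}.$$
This function vanishes outside $\bigcup_sZ_s$ and equals $2\min\{\hat\psi_0,\theta(\mu_s)\beta_s\}$ on $Z_s$. By (12),
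$$\Lambda(a)=q_0\delta^{d+3}\Big(\mathcal I\sum_s\Phi(\mu_s)+O(m^C\delta)\Big)=\Lambda_0+o(\eta).$$

**Proof of (ii).** The hypothesis and (9) imply
$$L_i\lesssim mt^3\delta^{d+3}\qquad(i\ge1).\tag{13}$$

We first show that $|a_i|\le m^5\delta$. Otherwise, consider the ball of radius $\delta$ about $a_i+(1-2\delta)a_i/|a_i|$. On it $b_i\ge\delta$, and $\psi_i\ge\delta$ by (10). This gives $L_i\gtrsim\delta^{d+1}$, contradicting (13).

Write $a_i=(\delta\xi^*,\delta^2\rho^*)$, so that $|\xi^*|\le m^5$. On a cap where $y_d\rho^*\ge0$,
$$b_i/\delta^2\ge2\langle\xi^*,\xi\rangle-|\xi^*|^2+\min\{|\rho^*|,1\}-\rho.$$
The sum of the right-hand side and $\hat\psi_i$ does not depend on $\rho$. It equals
$$\operatorname{dist}(\xi,K_i\mathbf e)^2-|\xi-\xi^*|^2+\min\{|\rho^*|,1\}.\tag{14}$$
Let $s_i\mathbf e$ be a point of $K_i\mathbf e$ nearest to $\xi^*$, and put $\bar\xi=\xi^*-s_i\mathbf e$. There are two cases.

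- If $|\bar\xi|\ge1/4$, the first two terms of (14) total at least $1/32$ on the ball of radius $1/16$ about $\xi^*$.
- If $|\bar\xi|<1/4$, use the ball of radius $1/4$ about $s_i\mathbf e+\bar\xi/(2|\bar\xi|)$, with any unit direction if $\bar\xi=0$. There the nearest point of $K_i\mathbf e$ is $s_i\mathbf e$, and the two terms total $2\langle\xi-s_i\mathbf e,\bar\xi\rangle-|\bar\xi|^2\ge|\bar\xi|/4$.

Integrating first in $\rho$ and then over the chosen ball gives
$$L_i\gtrsim\delta^{d+3}\big(\min\{1,|\bar\xi|+|\rho^*|\}^2-O(m^C\delta)\big).$$
Together with (13), this yields
$$|\bar\xi|+|\rho^*|\lesssim\zeta:=m^{1/2}t^{3/2}.\tag{15}$$
This proves the assertion about the centers.

Define the loads $\mu_s$ from these $s_i$. They lie in $\{0,1,2,3\}$ and sum to $m$. By (15), $b_i\ge\delta^2(\beta_{s_i}-C\zeta)$ on $Z_{s_i}$, in both caps. By (6), $Y_i\ge0$ and $Y_i\ge b_i/4-2q_i\psi_i$. Summing over the three indices with $s\in K_i$ gives
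$$Y\ge\delta^2\big(2\theta(\mu_s)\beta_s-Cp\zeta\big)\quad\text{on }Z_s.$$
Now (9) and (12) imply
$$L_0\ge\delta^{d+3}\Big(\mathcal I\sum_s\Phi(\mu_s)-Cmp\zeta t^{1+d/2}-O(m^C\delta)\Big).$$
The middle term is $O(m^{-1/2}\mathcal Ip^2)$, so it contributes $o(\eta)$.

On $[0,3]$ we have $\Phi''\le-p^2/40$. Thus $\Phi$ lies above its chord, and exceeds it by at least $p^2/40$ at 1 and at 2. If any load were 1 or 2, we would obtain $\Lambda(a)\ge\Lambda_0+\eta-o(\eta)$, contrary to the hypothesis.

All loads are therefore 0 or 3. Every chosen triple is chosen by all three of its elements, so the chosen triples form an exact cover. ∎

### 4.3 Noise Step S3

We take $\alpha=\nu^{-2}$. Multiplying the state by $\nu$ and the cost by $\nu^2$, we may work with price one and noise covariance $\nu^2W$. Let
$$\Sigma_j=\nu^2\sum_{i<j}A^iW(A^i)^\top.$$

Choose $N\ge2$ so that the component $\mathbf y$ in $\mathcal X$, along the stable subspace, of an $\mathcal N(0,\Sigma_N)$ vector has covariance at least $\nu^{-3}I$. In the first case of Assumption 1(ii), $N=O(\log(1/\nu))$ suffices.

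In the second case, $N=O(\nu^{-5})$ suffices. Indeed, $U=(A|_{\mathcal X})^\top$ satisfies $(I-U^j)^d=0$, so $|z|^2\lesssim\sum_{i=1}^d|U^{ij}z|^2$. Summing over $1\le j<N/d$ gives $\sum_{j<N}|U^jz|^2\gtrsim N|z|^2$.

Put a path of $N-1$ blocked nodes before the hub, and call its first node $v_1$. A *frame* is one passage through the enlarged tree. Its length is at most $H=N+O(1)$. In both cases above, $H$, $\|\Sigma_H\|$ and $\max_{j\le H+1}\|A^j\|$ are at most $\nu^{-C}$. The maximum $\phi_0$ of the density of $\mathbf y$ satisfies
$$\nu^C\le\phi_0\le\nu^3.$$

In an *ideal frame*, the receiver knows the state in the slot before $v_1$. Until the first reception, it adds $c_v$ to its prediction at node $v$, and the sensor may pay one for reception probability $q_v$. After a reception at $v$, the sensor is silent and the receiver predicts, at expected total cost $R_v=O(\nu^2)$.

The sensor's dynamic program is
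$$\tilde D_v(e)=\|e-c_v\|^2+\sum_{v'}\pi(v'|v)\,\mathbb E\tilde V_{v'}(Ae+w),\qquad \tilde V_v=\min\{\tilde D_v,\,1+q_vR_v+(1-q_v)\tilde D_v\}.\tag{16}$$
Its optimal cost is $F(c)=\mathbb E\tilde V_{v_1}(w)$.

Let $e_v$ be the centered Gaussian vector of noise accumulated from the start of the frame to node $v$. Expand (16) from the root, using the second form of (2). Since $\mathbb E\|e_v-c_v\|^2=\mathbb E\|e_v\|^2+\|c_v\|^2$, we obtain the exact identity
$$F(c)=F_0+\sum_v\sigma_v(1-q_v)\|c_v\|^2-\sum_{v\text{ active}}\sigma_vq_v\,\mathbb E\big(\lambda_v+R_v-\tilde D_v(e_v)\big)^+,\tag{17}$$
where
$$F_0=\sum_v\sigma_v(1-q_v)\mathbb E\|e_v\|^2+\sum_{v\text{ active}}\sigma_v(1+q_vR_v).$$

Put $F_1=F_0-\phi_0(B_0-\Lambda_0)$. Call $c$ *good* if $F(c)\le F_1+\phi_0\eta/3$.

**Lemma 4.**

*(i) $F(c)\ge F_1-O(\phi_0)$ for every $c$.*

*(ii) If an exact cover exists, some $c$ with $\max_v\|c_v\|=O(1)$ has $F(c)\le F_1+o(\phi_0\eta)$.*

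*(iii) If $c$ is good, then $\|c_{v_1}\|=O(\nu^{3/2})$ and $\Lambda(a(c))\le\Lambda_0+\eta/2$.*

*Proof.* In (1) and (16), the square root of $D_v$ or $\tilde D_v$ is an $L^2$ norm of the current error and the square roots of the children's values. Passing from $D_v^{1/2}$ to $V_v^{1/2}$ is a 1-Lipschitz operation, and inserting $q_vR_v$ changes the result by $O(\nu)$.

Minkowski's inequality and induction over the $O(1)$ levels of the original tree therefore give, uniformly in $c$,
$$\big|\tilde D_v(e)^{1/2}-D_v(y)^{1/2}\big|\lesssim\|e-A^{k(v)}y\|+\nu.\tag{18}$$
The same induction shows that $D_v^{1/2}$ is $O(1)$-Lipschitz in $y$, and in $c$ for the maximum norm over nodes.

Take $\mathbf y$ to be the $\mathcal X$-component of $e_v$ at the hub. For active $v$, the Gaussian vector $e_v-A^{k(v)}\mathbf y$ consists of a stable component and at most two further noise terms. Its covariance is $O(\nu^2)$. Its norm is thus at most $\sqrt\nu$, except with probability $O(e^{-1/(C\nu)})$.

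Outside this exceptional event, (18) shows that $(\lambda_v+R_v-\tilde D_v(e_v))^+$ and $(\lambda_v-D_v(\mathbf y))^+$ differ by $O(\sqrt\nu)$. Both then vanish unless $\|A^{k(v)}\mathbf y-c_v\|\le3$, which has probability $O(\phi_0)$. Both are always bounded. Hence, uniformly in $c$,
$$F(c)=F_0+\sum_v\sigma_v(1-q_v)\|c_v\|^2-\sum_{v\text{ active}}\sigma_vq_v\,\mathbb E(\lambda_v-D_v(\mathbf y))^++O(\sqrt\nu\,\phi_0).\tag{19}$$
The last sum is at most $\phi_0B(c)=O(\phi_0)$. This proves (i).

For (ii), use the centers of Lemma 3(i) and the equality case of Lemma 2. The integrands in (3) are supported in a fixed bounded set, on which the density of $\mathbf y$ is $\phi_0(1-O(\nu^3))$. Since $\sqrt\nu=\delta^{d+4}=o(\eta)$, the claim follows from (19).

For (iii), equation (19) gives $\sigma_v(1-q_v)\|c_v\|^2=O(\phi_0)$ at every node. Thus $\|c_{v_1}\|=O(\nu^{3/2})$. Outside the probes and their tails, $\|c_v\|^2\lesssim\nu^3/(p\delta)\le\nu^2$. Setting these offsets to zero changes $B$ by $O(\nu)$ and leaves the centers unchanged. By (19) and Lemma 2,
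$$F(c)\ge F_1+\phi_0\big(\Lambda(a(c))-\Lambda_0-O(\sqrt\nu)\big).$$
As $c$ is good, $\Lambda(a(c))\le\Lambda_0+\eta/3+o(\eta)$. ∎

### 4.4 Average Cost Step S4

The channel states are the nodes of the frame and one *reset* state. From reset, the chain stays put or moves to $v_1$, each with probability $1/2$. Round the transition probabilities of the tree down to multiples of $1/M$, and send all unassigned probability to reset.

This chain is irreducible and aperiodic. Frames start with stationary frequency $\varpi\ge1/(H+2)$. Take
$$\mathcal U=\{0,\;M^{-2},\;1,\;M^2\},$$
and assign distinct rational gains as follows.

| State | Gain |
|---|---|
| blocked node | in $[1/M,\,2/M]$ |
| hub, list or kink $v$ | $h_v\asymp1$ with $Q(h_v)=q_v+O(M^{-\vartheta})$ |
| probe | in $[M,\,2M]$ |
| reset | $M^3$ |

Assumption 2 allows this choice. The link is admissible because $\max\mathcal U\cdot\min\mathbb H\ge M$.

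Within a frame, power 1 succeeds with probability $q_v+O(M^{-\vartheta})$, and power $M^{-2}$ succeeds with probability $O(M^{-\vartheta})$. At reset, power $M^{-2}$ fails with probability $O(M^{-\vartheta})$.

Consider any pair $(\mathbf f,\mathbf g)$. Condition on the full history through a reset slot $k$, and on a frame starting at $k+1$. If no packet has yet arrived in this frame, the estimate at a node $v$ reached at time $k+j$ has the form $A^jx_k+c_v$. We call $c$ the *offsets of the frame*.

Fix an integer $\Gamma\le\nu^{-C}$ with $\Gamma^2\ge\nu^{-1}\operatorname{Tr}\Sigma_H$. Let $\Pi$ project each offset onto the ball of radius $\Gamma$.

**Lemma 5.** *For sufficiently large $C_2$:*

*(i) Under any pair, the conditional expected cost of a frame with offsets $c$ is at least $F(\Pi c)-\nu\phi_0$.*

*(ii) If $\max_v\|c_v\|=O(1)$, some pair with a stationary estimator has $J\le\varpi(F(c)+\nu\phi_0)$.*

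*Proof.* (i) We may assume that received states are estimated without error. Write $e_{ij}=x_j-A^{j-i}x_i$.

We use the following modification twice. Suppose the receiver knows the present state, and at most $H'$ slots of the frame remain. Project every subsequent deviation of the estimate from the linear prediction onto the ball of radius $\Gamma'$. When the sensor first would use power at least $4H'\Gamma'^2$, let it stay silent for the rest of the frame instead.

If the prediction error has norm at most $\Gamma'$, projection does not increase the squared error, and the resulting squared error is at most $4\Gamma'^2$. The saved power therefore pays for all such slots after the switch. In any other slot, the squared error is at most four times the squared prediction error. The total cost thus rises by at most
$$4\sum_{i<j}\|e_{ij}\|^2\,\mathbf 1\{\|e_{ij}\|>\Gamma'\},\tag{20}$$
where $i,j$ range over the present and remaining slots.

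First apply this to the whole frame, with $H'=H$ and $\Gamma'=\Gamma$. It removes the level $M^2$ and replaces $c$ by $\Pi c$. The expectation of (20) is at most $\nu^{-C}e^{-1/(C\nu)}$. The frame cost is now at most $H+2H\Gamma^2+2\sum\|e_{ij}\|^2$, whose second moment is at most $\nu^{-C}$.

Next replace the level $M^{-2}$ by zero, and the transition and reception probabilities by their ideal values. The two systems can be coupled to have the same channel path and receptions, except with probability $\nu^{-C}M^{-\vartheta}$. By the Cauchy–Schwarz inequality, the expected cost changes by at most $\nu^{-C}M^{-\vartheta/2}$.

A first reception can now occur only at an active node, after which at most $H'=O(1)$ slots remain. Apply the modification there with $\Gamma'=(4H')^{-1/2}$. It removes all further transmissions at expected cost $O(e^{-1/(C\nu^2)})$. Linear prediction is then optimal for the rest of the frame.

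We have reached an ideal frame with offsets $\Pi c$, whose cost is at least $F(\Pi c)$. The errors total less than $\nu\phi_0$, which proves (i).

(ii) Use power $M^{-2}$ in every reset slot. In a frame that immediately follows a successful reset, use the offsets $c$ and the minimizing actions of (16) until the first reception. In all other slots, stay silent. Whenever these offsets do not apply and no packet arrives, use linear prediction. This estimator is stationary.

By the same coupling, a frame following a successful reset costs at most $F(c)+\nu^{-C}M^{-\vartheta/2}$ in expectation.

Now consider a slot $k$ at which exactly the last $j\ge1$ resets have failed. This event is independent of the process noise and has probability at most $(CM^{-\vartheta})^j$. On it, the squared error is at most the sum of $\|e_{ik}\|^2$ over the last $(j+1)(H+1)$ values of $i$. That sum has mean at most $\nu^{-C(j+1)}$.

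Summing over $j$, such slots add at most $\nu^{-C}M^{-\vartheta}$ to the average cost. The reset power adds at most $M^{-2}$. For large $C_2$, all these errors total less than $\varpi\nu\phi_0$. ∎

We can now prove Theorem 1. In the scaled units, set
$$J_0=\varpi(F_1+\phi_0\eta/12),\qquad \Delta=\varpi\phi_0\eta/6.$$
The bounds above give the stated polynomial bounds on these numbers and on the number of gains. Part (i) follows from Lemmas 4(ii) and 5(ii).

For (ii), suppose there is no exact cover. By Lemmas 3(ii) and 4(iii), no offsets are good. The expected number of frames starting by time $T-H$ is $\varpi T+o(T)$ as $T\to\infty$. Lemma 5(i) therefore gives, for every pair,
$$J\ge\varpi\big(F_1+\phi_0\eta/3-o(\phi_0\eta)\big)>J_0+\Delta.\tag{21}$$

For (iii), let $c^\circ$ be the offsets that the stationary estimator uses after a successful reset. Suppose $\Pi c^\circ$ is not good, and consider a frame following a reset slot $k\ge1$.

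If $\gamma_k=1$, the offsets of the frame are $c^\circ$. If $\gamma_k=0$, then $c_{v_1}=z-Aw_{k-1}$, where $z$ is determined by the gains and the history before time $k$. The noise $Aw_{k-1}$ is independent of $z$ and has standard deviation $\gtrsim\nu$ in some direction. Hence $\|z-Aw_{k-1}\|=O(\nu^{3/2})$ has probability $O(\sqrt\nu)$.

By Lemma 4(iii), the projected offsets of the frame are good with probability $O(\sqrt\nu)=o(\eta)$. Lemmas 4(i) and 5(i) then give (21) again, a contradiction.

Thus $\Pi c^\circ$ is good. By Lemmas 4(iii) and 3(ii), rounding the first coordinate of each $a_i(\Pi c^\circ)/\delta$ gives the numbers $s_i$, and hence an exact cover. This read-out tolerates errors $o(\delta)$ in the offsets. Since $s_i\neq0$, we also have $c^\circ\ne0$.

Finally, let $A,W$ be rational and $Q$ be computable in polynomial time. A basis of $\mathcal X$ and the finitely many constants in Appendix B can be chosen algebraic. The tree parameters, $F_0$, $\phi_0$ and $\varpi$ are then computable to inverse-polynomial accuracy in polynomial time. The gains $h_v$ are found by bisection.

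The numbers $B_0$ and $\mathcal I$ are integrals of explicit Lipschitz functions over bounded sets of fixed dimension, so grids of polynomial size suffice to approximate them. This completes the proof of Theorem 1. ∎

## 5 Structural Description: Impossibility

The first consequence requires no complexity hypothesis. It shows that the scalar structure theorem fails for every plant in our class.

**Theorem 2.** *Under Assumptions 1 and 2, there is an admissible link with four power levels on which the Kalman-like estimator $\mathbf g^{\mathrm K}$ satisfies*
$$\inf_{\mathbf f}J(\mathbf f,\mathbf g^{\mathrm K})>J^*.$$

*Proof.* Take $m\ge m_0$ divisible by three, and let $S_j=\{j,j+1,j+2\}$ modulo $m$. This instance has an exact cover. Theorem 1(i) gives $J^*\le J_0$, and Theorem 1(iii) gives $J(\mathbf f,\mathbf g^{\mathrm K})>J_0+\Delta$ for every $\mathbf f$. ∎

The second consequence concerns possible replacements for this estimator.

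**Theorem 3.** *Fix $(A,W,Q)$ satisfying Assumptions 1 and 2, with $A,W$ rational and $Q$ computable in polynomial time. Restrict the input to admissible links with four power levels. Unless P = NP, no deterministic algorithm running in time polynomial in its input length and $1/\varepsilon$ can do either of the following.*

*(i) Given a link and $\varepsilon$, approximate $J^*$ with relative error at most $\varepsilon$.*

*(ii) Given a link, $\varepsilon$ and a gain sequence, return an offset, in such a way that for each link and $\varepsilon$ the resulting stationary estimator satisfies $\inf_{\mathbf f}J(\mathbf f,\mathbf g)\le(1+\varepsilon)J^*$.*

*Proof.* Given a cover instance, construct the link of Theorem 1 and take $\varepsilon=m^{-2C_0}/10$. We have $J^*\le J_0$ if an exact cover exists, and $J^*\ge J_0+\Delta$ otherwise. An algorithm as in (i) distinguishes these cases.

Given an algorithm as in (ii), perform the read-out of Theorem 1(iii) and check whether the result is an exact cover. If a cover exists, then
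$$\inf_{\mathbf f}J(\mathbf f,\mathbf g)\le(1+\varepsilon)J_0<J_0+\Delta,$$
so the read-out succeeds. Either algorithm would therefore decide an NP-complete problem in polynomial time. ∎

**Remark 2.** Task (ii) asks for neither the power controller nor the cost. Wherever the scalar results of [1, 5] apply, it is solved by always returning zero. The construction uses the second dimension through the form $y_1y_d$, which lets an even function of the innovation describe, approximately, a union of translated balls.

## 6 Conclusion and Future Work

For almost every Gaussian plant with at least two unstable eigenvalues, and for the double integrator, the Kalman-like estimator is strictly suboptimal on some Markov fading channel. This holds for every reception curve satisfying Assumption 2. For rational plants in this class and efficiently computable curves, near-optimal design at inverse-polynomial accuracy is NP-hard even though the plant is fixed.

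The proof uses two nondecaying modes, and the hardness uses a channel with many states and carefully chosen memory. Plants with at most one nondecaying mode, independent fading, and fixed relative accuracy are not covered here.

## Appendix A

*Proof of Proposition 1.* Suppose the matrices $(A^k)^\top A^k$, for $0\le k<n(n+1)/2$, span the symmetric matrices. Restriction to $\mathcal X$ then gives Assumption 1(iii). This spanning condition is the nonvanishing of a polynomial in $A$.

To see that the polynomial is nonzero, take $A=V\operatorname{diag}(z_1,\dots,z_n)V^{-1}$, where the $z_i$ are distinct primes and $V^\top V$ has no zero entry. The $(i,j)$ entry of $V^\top(A^k)^\top A^kV$ is $(z_iz_j)^k(V^\top V)_{ij}$. The products $z_iz_j$ with $i\le j$ are distinct, so a Vandermonde determinant proves independence.

Eigenvalues on the unit circle are excluded by $\det(A\otimes A-I)\ne0$. The product of the two polynomials proves the first assertion.

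Now let $n=d=2$, so that $\det A\ne0$. By the Cayley–Hamilton theorem,
$$(A^2)^\top A^2=(\operatorname{Tr}A)^2A^\top A-(\operatorname{Tr}A)(\det A)(A+A^\top)+(\det A)^2I.$$
Thus (iii) holds exactly when $\operatorname{Tr}A\ne0$ and the matrices $I$, $A+A^\top$, $A^\top A$ are independent.

Write $A=aI+b\Omega+S$, where $\Omega$ is the rotation by a right angle and $S$ is symmetric with zero trace. Modulo multiples of $I$,
$$A+A^\top\equiv2S,\qquad A^\top A\equiv2aS+2bS\Omega.$$
The matrices $S$ and $S\Omega$ are traceless, orthogonal in the trace inner product, and of equal norm. Independence is therefore equivalent to $bS\ne0$. Since $A^\top A-AA^\top=4bS\Omega$, the second assertion follows. ∎

## Appendix B

*Proof of Lemma 1.* For $j\ge3$, put $\bar G_j=G_3+\dots+G_j$. These forms are positive definite on $\mathcal X$. We claim that the convex hull of the $\pm\bar G_j$ is the whole space of quadratic forms.

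Otherwise, by separation, some nonzero linear functional $\mathcal L$ is bounded on the $\bar G_j$. By Assumption 1(iii), the sequence $\mathcal L(G_j)$ is not identically zero. It satisfies a linear recurrence whose characteristic roots are products of two eigenvalues of $A|_{\mathcal X}$.

If all these roots have modulus greater than one, the sequence is unbounded. If all equal one, it is a nonzero polynomial in $j$. In both cases its partial sums are unbounded, a contradiction.

By scaling, every form is therefore a finite linear combination of the $\bar G_j$ with arbitrarily small sum of absolute coefficients. Let $E_1,\dots,E_l$ be a basis of the forms, and put
$$P_k=G_k+\tfrac12\sum_{k<j\le2}G_j,\qquad k=0,1,2.$$
Represent all the $E_i$ and $P_k$ so that the absolute values of all the coefficients together sum to at most $1/12$. Let $\epsilon_j$ be the total absolute value of the coefficients of $\bar G_j$. The form $X_*=2\sum_j\epsilon_j\bar G_j$ is positive definite.

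Suppose $X$ equals $X_*$ or $2X_*$ plus $\sum_iz_iE_i$, with $|z_i|\le1$. Then
$$X-P_k=\sum_{j\ge3}\pi_j\bar G_j,\qquad \epsilon_j\le\pi_j\le5\epsilon_j.$$
Put $\pi_2=\frac12-\sum_{j\ge3}\pi_j\ge\frac1{12}$.

To a node of depth $k$, attach with probability $\pi_j$ a tail ending at depth $j$. Omit tails that have zero probability or no nodes. The node then carries $P_k+\sum_{j\ge3}\pi_j\bar G_j=X$.

Finally, choose coordinates in which $X_*=|y|^2$. The forms obtained above include neighborhoods of $X_*$ and $2X_*$, so any sufficiently small rational $\kappa$ works. ∎
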